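\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\retr}{\operatorname{Retr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Eval}{\mathbf{Eval}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Riemannian Zeroth-order Acceleration with Noisy Values:\\
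Sharp Noise Threshold and Dimension-free Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Pan, Wang and Jiang showed that an $\epsilon$-approximate second-order stationary point on a $d$-dimensional Riemannian manifold can be found from $\tO(d\epsilon^{-7/4})$ exact function values, with smoothing parameter $\tO(\epsilon^{7/8}d^{-1/2})$. Large smoothing parameters are desirable because measured values are noisy, but their theorem does not cover noise. We extend it, under the same regularity assumptions, to centered sub-Gaussian errors of any level $\nu\ge0$, whose law may depend on the query point and on the past. Our algorithm uses
\[
\tO\big(\min\{d\epsilon^{-7/4},\,d^{4/3}\epsilon^{-3/2}\}+d^2\nu^2\epsilon^{-9/2}\big)
\]
queries, and its smoothing parameter is $\tilde\Theta(\epsilon^{1/2})$. We also prove that $\Omega(d^2\nu^2\epsilon^{-9/2})$ queries are necessary. This holds for first-order stationarity in $\R^d$ with Gaussian errors, as soon as $d$ exceeds a squared logarithm of the other parameters. Hence the accelerated bound $\tO(d\epsilon^{-7/4})$ survives noise up to the level $\epsilon^{11/8}d^{-1/2}$, and this level is optimal up to logarithmic factors.
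\end{abstract}

\section{Introduction}

Tuning a robot controller by repeated trials is a typical task in which the parameters lie on a curved space and the objective can only be measured \cite{jaquier}. Such tasks take the form
\begin{equation}\label{eq:main}
\min_{x\in\M} f(x),
\end{equation}
where $\M$ is a $d$-dimensional Riemannian manifold and $f$ is smooth, nonconvex and bounded below. Li, Balasubramanian and Ma \cite{lbm} began the complexity analysis of zeroth-order methods for \eqref{eq:main}. He, Pan, Wang and Jiang \cite{he} then introduced an accelerated method, RAZGD. Their main result \cite[Theorem 4.2]{he} states that it reaches an $\epsilon$-approximate second-order stationary point after $\tO(d\epsilon^{-7/4})$ exact function values, using finite differences of width $\mu=\tO(\epsilon^{7/8}d^{-1/2})$.

The width $\mu$ is called the \emph{smoothing parameter}. It serves in \cite{he} as a measure of robustness, since a finite difference divides each measurement error by $\mu$. The protection obtained in this way is limited. The proof in \cite{he} needs gradient estimates accurate to $\tO(\epsilon^{7/4}d^{-1/2})$, while errors of size $\nu$ perturb an estimate by about $\nu\sqrt d/\mu$. So that proof accommodates $\nu\lesssim\epsilon^{21/8}d^{-3/2}$, and averaging larger errors down to this level costs $\tO(d^4\nu^2\epsilon^{-7})$ queries. This leads to our question: \emph{How much noise can an accelerated zeroth-order method absorb for free, and how many queries are needed beyond that level?}

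\begin{table}[t]
\centering\small
\caption{Zeroth-order bounds for nonconvex functions with Lipschitz gradient and Hessian, for small $\epsilon$ and without logarithmic factors. A dagger marks first-order stationarity; the other rows concern second-order stationarity. The row for \cite{adil} replaces each gradient by $\cO(d)$ values. A dash means that we do not compare this entry.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
Work & Manifolds & Noise & Smoothing $\mu$ & Queries\\
\midrule
Zhang and Gu \cite{zg} & no & none & $\epsilon^{13/8}d^{-1/2}$ & $d\epsilon^{-7/4}$\\
Doikov and Grapiglia \cite{dg} & no & none & -- & $d^{3/2}\epsilon^{-3/2}$\\
Adil et al.\ \cite{adil}$^\dagger$ & no & none & -- & $d^2+d^{4/3}\epsilon^{-3/2}$\\
Akhavan et al.\ \cite{akhavan}$^\dagger$ & no & constant & -- & $d^2\epsilon^{-5}$\\
He et al.\ \cite{he} & yes & none & $\epsilon^{7/8}d^{-1/2}$ & $d\epsilon^{-7/4}$\\
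\midrule
Theorem \ref{thm:upper} & yes & any $\nu$ & $\epsilon^{1/2}$ &
$\min\{d\epsilon^{-7/4},d^{4/3}\epsilon^{-3/2}\}+d^2\nu^2\epsilon^{-9/2}$\\
Theorem \ref{thm:lower} (lower)$^\dagger$ & $\R^d$ & any $\nu$ & any & $d\epsilon^{-3/2}+d^2\nu^2\epsilon^{-9/2}$\\
\bottomrule
\end{tabular}
\end{table}

To our knowledge the question is open even in Euclidean space. For exact values, reusing old Hessians lowers the exponent of $\epsilon$ at a price in $d$ \cite{dcj,dg}. The best bound of this kind follows from Adil, Bullins, Sidford and Zhang \cite{adil}. For noisy values, the closest result is that of Akhavan, Chzhen, Pontil and Tsybakov \cite{akhavan}. With a Lipschitz Hessian and a constant noise level, it gives first-order stationarity in $\cO(d^2\epsilon^{-5})$ queries. Table~\ref{tab} collects these bounds, and Appendix~\ref{app:related} discusses other work and the origin of our tools.

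\paragraph{Contributions.} We answer the question up to logarithmic factors.
\begin{itemize}
\item We give a Riemannian algorithm that finds second-order stationary points at every noise level $\nu$ (Theorem~\ref{thm:upper}). The cost of noise is the additive term $\tO(d^2\nu^2\epsilon^{-9/2})$.
\item We prove that every algorithm needs $\Omega(d^2\nu^2\epsilon^{-9/2})$ queries, under a polylogarithmic condition on the dimension (Theorem~\ref{thm:lower}). This determines the query complexity whenever the noise term dominates. It also identifies $\epsilon^{11/8}d^{-1/2}$ as the largest noise level compatible with the query bound of \cite{he}.
\item At $\nu=0$ our theorem strengthens both conclusions of \cite[Theorem 4.2]{he}. The smoothing parameter grows to $\tilde\Theta(\epsilon^{1/2})$. The query bound is polynomially smaller when $d\ll\epsilon^{-3/4}$, where it attains the Euclidean first-order rate implied by \cite{adil}.
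\end{itemize}

\section{Preliminaries: Optimization over manifolds with noisy values}

We follow the notation of \cite{he}; see \cite{boumal} for background. The tangent space $\T_x\M$ carries the inner product $\inner{\cdot}{\cdot}$ and the norm $\|\cdot\|$. The Riemannian gradient and Hessian are $\grad f$ and $\Hess f$. For a self-adjoint operator $S$, we write $\|S\|$ for its operator norm and put $|S|=(S^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and a tilde hides logarithmic factors.

\begin{definition}
A retraction is a smooth family of maps $\retr_x:\T_x\M\to\M$ such that $\retr_x(0)=x$ and the differential $T_{x,s}=\mathrm{D}\retr_x(s)$ is the identity at $s=0$. The pullback of $f$ at $x$ is $\hat f_x=f\circ\retr_x$. Its Euclidean derivatives are written $\nabla\hat f_x$ and $\nabla^2\hat f_x$.
\end{definition}

\begin{definition}
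A point $x$ is an $\epsilon$-approximate first-order stationary point if $\|\grad f(x)\|=\cO(\epsilon)$. It is an $\epsilon$-approximate second-order stationary point if also $\lambda_{\min}(\Hess f(x))\ge-\cO(\sqrt\epsilon)$.
\end{definition}

Our theorems state the constants explicitly. Access to $f$ is through the following oracle.

\begin{definition}\label{def:oracle}
An oracle has noise level $\nu\ge0$ if it answers the $i$-th query $x_i$ with $f(x_i)+\xi_i$, where
\[
\E[e^{\lambda\xi_i}\mid\mathcal F_{i-1}]\le e^{\lambda^2\nu^2/2}\qquad\text{for all }\lambda\in\R .
\]
Here $\mathcal F_{i-1}$ contains everything that precedes the answer, including $x_i$. Each random draw of the algorithm is independent of everything that precedes it.
\end{definition}

The case $\nu=0$ is the exact oracle of \cite{he}. The algorithm cannot evaluate two points with the same error, so differences do not cancel the noise.

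\section{Noise-tolerant Riemannian Accelerated Zeroth-order Algorithm}

\subsection{Review of the accelerated tangent space step}

The methods of \cite{cb,he} run a momentum iteration on a pullback. If the iterates leave a ball of radius about $\sqrt\epsilon$, the function has decreased by about $\epsilon^{3/2}$. If they stay inside for about $\epsilon^{-1/4}$ steps, a point with small gradient has been found. Negative curvature is excluded by comparing two runs from nearby starting points, which would separate exponentially fast.

Noise creates three difficulties. First, wide differences along a fixed basis can have error of order $\sqrt d\,\mu^2$, which forces $\mu$ to shrink with $d$. Second, making every gradient estimate $\epsilon$-accurate would multiply the cost of noise by the length of the inner loop. Third, the two compared runs query different points, so their errors may have different laws.

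\subsection{The algorithm design}

We treat the third difficulty first. Subroutine~\ref{sub:eval} turns several answers at a point $p$ into one number whose law is almost exactly $\cN(f(p),\bar\nu^2)$, for a variance $\bar\nu^2$ that we choose. It is a rejection sampler. Up to a negligible error, its acceptance probability depends on the answers only through their conditional mean. After this step, the two compared runs can be given the same noise.

For the first difficulty, we draw the basis of the estimator at random. Concentration on the sphere then removes the factor $\sqrt d$.

\begin{definition}\label{def:est}
Draw a fresh, uniformly random orthonormal basis $U=(e_1,\dots,e_d)$ of $\T_x\M$. The estimator of $\nabla\hat f_x(s)$ with smoothing parameter $\mu$ is
\[
g_x(s)=\sum_{i=1}^d\frac{\Eval(\retr_x(s+\mu e_i))-\Eval(\retr_x(s-\mu e_i))}{2\mu}\,e_i .
\]
\end{definition}

For the second difficulty, Subroutine~\ref{sub:tss} uses a heavy-ball iteration. On quadratics this iteration satisfies an exact energy identity, whatever the sign of the curvature. The identity shows that only the noise averaged over the whole inner loop has to be small. Algorithm~\ref{alg} calls the subroutine $K^2$ times in one tangent space and then retracts. In low dimension it first estimates the Hessian and uses the estimate as a preconditioner. All parameters are set in \eqref{eq:par1} and \eqref{eq:par2} below.

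\begin{algorithm}[ht]
\caption{Noise-tolerant Riemannian accelerated zeroth-order algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE $x=x_0$
\LOOP
\IF{$K^2\ge\kappa$}
\STATE $S=0$
\ELSE
\STATE Pick an orthonormal basis $u_1,\dots,u_d$ of $\T_x\M$
\STATE $S=$ the self-adjoint part of the linear map $u_j\mapsto\big(g_x(Ru_j)-g_x(-Ru_j)\big)/(2R)$
\ENDIF
\STATE $z=0\in\T_x\M$
\FOR{$i=1,\dots,K^2$}
\STATE $(z,\mathrm{flag})=\mathbf{Step}(x,z,S)$
\STATE If $\mathrm{flag}=\textsc{stop}$, or $\mathbf{Step}$ has been called $T_{\max}$ times, return $\retr_x(z)$
\ENDFOR
\STATE $x=\retr_x(z)$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\floatname{algorithm}{Subroutine}
\begin{algorithm}[ht]
\caption{Tangent space step, $\mathbf{Step}(x,z,S)$}\label{sub:tss}
\begin{algorithmic}[1]
\STATE $P=|S|+\Lambda I$, \ $y_{-1}=y_0=0$
\FOR{$k=0,\dots,N-1$}
\STATE $v_k=g_x(z+y_k)+\gamma y_k$
\STATE $y_{k+1}=\big(2y_k-(1-\theta)y_{k-1}-P^{-1}v_k\big)/(1+\theta)$
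\IF{$\|y_{k+1}\|>R$}
\STATE $\bar y=(y_k+y_{k+1})/2$, \ $u=R\bar y/\max\{R,\|\bar y\|\}$
\STATE Call $\Eval$ at $\retr_x(z+u)$ and $\retr_x(z-u)$; let $z^+\in\{z\pm u\}$ have the smaller answer
\STATE Return $(z^+,\textsc{move})$
\ENDIF
\ENDFOR
\STATE $y^*=\sum_{k=1}^{N-1}c_k(y_k-P^{-1}v_k)$, where $c_k=4\min\{k,N-k\}/N^2$
\STATE Return $(z+y^*,\textsc{stop})$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Evaluation with Gaussian error, $\Eval(p)$}\label{sub:eval}
\begin{algorithmic}[1]
\STATE If $\nu=0$, query once and return $f(p)+\bar\nu Z$ with $Z\sim\cN(0,1)$
\STATE $w=2\sqrt\chi$, \ $h=\bar\nu/(2w)$, \ $n=\lceil8\chi\nu^2/h^2\rceil$; a \emph{reading} is the mean of $n$ new answers at $p$
\STATE Take a reading $Y_0$
\FOR{$3\chi$ rounds}
\STATE Draw $Z$ from $\cN(0,1)$ conditioned on $|Z|\le w$
\STATE Take readings $Y_1,\dots,Y_\chi$, and let $X_j$ be $(Y_j-Y_0)/h$ clipped to $[-1,1]$
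\STATE With probability $\frac12\sum_{j=0}^{\chi}\frac1{j!}\big(\frac Z{2w}\big)^jX_1\cdots X_j$, return $Y_0+\bar\nu Z$
\ENDFOR
\STATE Return $Y_0$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

\subsection{Assumptions}

The following are Assumptions 4.1--4.3 of \cite{he}. They involve a radius $b\in(0,\infty]$, and are required for all $x\in\M$ and all $s,t\in\T_x\M$ of norm at most $b$.

\begin{assumption}\label{a1}
$\|\nabla\hat f_x(s)-\nabla\hat f_x(t)\|\le l\|s-t\|$.
\end{assumption}
\begin{assumption}\label{a2}
$\|\nabla^2\hat f_x(s)-\nabla^2\hat f_x(t)\|\le\rho\|s-t\|$.
\end{assumption}
\begin{assumption}\label{a3}
The singular values of $T_{x,s}$ lie in $[\sigma_{\min},\sigma_{\max}]$, where $\sigma_{\min}>0$. For each unit vector $v\in\T_x\M$, the curve $h\mapsto\retr_x(hv)$ has intrinsic acceleration of norm at most $\tau$ at $h=0$.
\end{assumption}

Increasing $\rho$ preserves Assumption~\ref{a2}, so we take $\rho\ge l/b$. For $\M=\R^d$ with $\retr_x(s)=x+s$ and global Lipschitz constants, we have $b=\infty$, $\sigma_{\min}=\sigma_{\max}=1$ and $\tau=0$.

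\subsection{Non-asymptotic convergence}

Let $\Delta\ge f(x_0)-\inf f$ and $\delta\in(0,1)$, and let $C_0$ be a sufficiently large absolute constant. Define
\begin{equation}\label{eq:par1}
\gamma=\sqrt{\rho\epsilon},\quad\kappa=\frac l\gamma,\quad\cT=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\quad
K=\big\lceil\min\{\sqrt\kappa,d^{1/3}\}\big\rceil,\quad
\chi=2\Big\lceil C_0\log\frac{2d\cT}\delta\Big\rceil,
\end{equation}
and set
\begin{equation}\label{eq:par2}
\begin{gathered}
\theta=\frac1K,\qquad\Lambda=\gamma K^2,\qquad N=\chi K,\qquad R=\frac\gamma{3\rho\chi^2},\qquad\mu=\frac R\chi,\\
\varsigma=\rho R^2\sqrt{K/d},\qquad\bar\nu=\sqrt2\,\mu\varsigma,\qquad T_{\max}=\lfloor45\chi^4\cT\rfloor+1 .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{a1}--\ref{a3} hold with $\rho\ge l/b$, let the oracle have noise level $\nu\ge0$, and let $0<\epsilon\le\min\{l^2/\rho,\rho\Delta/l\}$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns a point $x$ with
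\begin{equation}\label{eq:out}
\|\grad f(x)\|\le\frac\epsilon{\sigma_{\min}},\qquad
\lambda_{\min}(\Hess f(x))\ge-\frac{9\sigma_{\max}^2}{\sigma_{\min}^2}\sqrt{\rho\epsilon}-\frac{\tau\epsilon}{\sigma_{\min}} .
\end{equation}
Its smoothing parameter is $\mu=\sqrt{\epsilon/\rho}\,/(3\chi^3)$, and its number of queries is
\[
\cO\left(\chi^7\Delta\min\Big\{\frac{d\,l^{1/2}\rho^{1/4}}{\epsilon^{7/4}},\frac{d^{4/3}\rho^{1/2}}{\epsilon^{3/2}}\Big\}
+\chi^{23}\,\frac{\Delta\rho^{3/2}d^2\nu^2}{\epsilon^{9/2}}\right),
\]
with an absolute implied constant. If $\nu=0$, the factor $\chi^7$ can be replaced by $\chi^5$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For comparison, the logarithmic factor in \cite[Theorem 4.2]{he} has exponent $6$.

\begin{remark}
The order $\sqrt{\epsilon/\rho}$ is the largest at which central differences are $\cO(\epsilon)$-accurate. For a unit vector $e$, the function $s\mapsto\frac\rho6\inner es\|s\|^2$ has a $\rho$-Lipschitz Hessian and zero gradient at the origin. Exact central differences there return $\frac\rho6\mu^2e$ in every orthonormal basis.
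\end{remark}

\paragraph{Where does the noise term come from?}
At width $\mu\approx\sqrt\epsilon$, one $\epsilon$-accurate gradient costs about $d^2\nu^2\epsilon^{-3}$ queries. The algorithm spends this amount once per call of the tangent space step, spread over all $N$ inner iterations. The same queries also detect negative curvature. There are about $\epsilon^{-3/2}$ calls.

\subsection{Lower bound}

The next theorem shows that this cost cannot be shared between calls. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $\nu\ge0$ and
\[
Q=\frac{\Delta\rho^{1/2}d}{\epsilon^{3/2}}+\frac{\Delta\rho^{3/2}d^2\nu^2}{\epsilon^{9/2}} .
\]
Suppose that $\epsilon\le cl^2/\rho$, $\cT\ge C$ and $d\ge C\log^2Q$. Consider any randomized algorithm that makes at most $cQ$ queries, with independent $\cN(0,\nu^2)$ errors. Then there is a smooth $f:\R^d\to\R$ with $l$-Lipschitz gradient, $\rho$-Lipschitz Hessian and $f(0)-\inf f\le\Delta$ on which the output $x$ satisfies $\|\nabla f(x)\|\le\epsilon$ with probability at most $1/4$.
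\end{theorem}

Comparing the two theorems gives the answer to our question.

\begin{corollary}
Fix $\delta=1/3$, and let the parameters satisfy the conditions of both theorems.
\begin{enumerate}
\item If $\nu^2\ge K\epsilon^3/(\rho d)$, the worst-case query complexity of first-order and of second-order stationarity is $\tilde\Theta(\Delta\rho^{3/2}d^2\nu^2\epsilon^{-9/2})$.
\item Fix also $l,\rho,\Delta$, and write $\nu=a\,\epsilon^{11/8}d^{-1/2}$. Then $\tO(d\epsilon^{-7/4})$ queries suffice if $a\le1$, and $\Omega(a^2d\epsilon^{-7/4})$ queries are necessary for every $a$.
\end{enumerate}
\end{corollary}

\begin{remark}
It matters that the errors are centered. For arbitrary bounded errors, Jin, Liu, Ge and Jordan \cite{jlgj} showed that polynomially many queries cannot guarantee second-order stationarity beyond the level $\tilde\Theta(\epsilon^{3/2}/d)$. Centered errors that are larger by a factor $\sqrt d\,\epsilon^{-1/8}$ still allow the accelerated rate.
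\end{remark}

\section{Conclusions}

Accelerated zeroth-order optimization on manifolds can be carried out with noisy values and a dimension-free smoothing parameter. The price of noise is $d^2\nu^2\epsilon^{-9/2}$ additional queries, and this is optimal up to logarithms.

Some limits of the result should be noted. For very small $\nu$, our two bounds differ by a factor of up to $K\le\lceil d^{1/3}\rceil$, apart from logarithms. The lower bound uses $\M=\R^d$, and a particular manifold may be easier. The algorithm needs upper bounds on $l,\rho,\Delta,\nu$, and it stores a $d\times d$ matrix when $K^2<\kappa$. We have not optimized the logarithmic factors, and we report no experiments.

\appendix

\section{Further Related Work}\label{app:related}

\paragraph{Optimization from noisy values.}
A quadratic dependence on $d$ was shown to be necessary in convex problems by Shamir \cite{sh13}. Yu et al.\ \cite{yu} found the minimax rate for strongly convex functions with a Lipschitz Hessian. Pachal et al.\ \cite{pachal} analyze a stochastic zeroth-order cubic Newton method in Euclidean space. The Riemannian results of \cite{lbm} use a different oracle, which evaluates one random sample at several points, so an additive error cancels.

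\paragraph{Sources of the upper bound.}
Acceleration inside a tangent space is due to Criscitiello and Boumal \cite{cb}. The dichotomy between leaving a ball and averaging the iterates comes from \cite{flz,ll}, and the comparison of two runs follows \cite{jnj,flz}. Preconditioning a momentum method by the shifted absolute value of an old Hessian is the idea of \cite{adil}, which builds on \cite{dcj}. Random orthonormal frames for finite differences are studied in \cite{fw}, and concentration on the sphere is applied to central differences in \cite{sh17}. Subroutine~\ref{sub:eval} combines the ideas of Bernoulli factories \cite{ko,dhkn} and of rejection kernels \cite{bbh}.

\paragraph{Sources of the lower bound.}
Chains of hidden directions, and the soft projection that neutralizes distant queries, are due to Carmon et al.\ \cite{cdhs}. Xia and Yuan \cite{xy} use gated stages in which a function value reveals one linear measurement of a hidden direction. We take from \cite{zw} the device of disclosing hidden directions on a fixed schedule. Lower bounds in logarithmic dimension for gradient and Hessian queries appear in \cite{wu}. Our tree construction and its analysis are given in full and use no theorem from these papers.

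\section{Auxiliary Lemmas}

We use three standard facts.
\begin{itemize}
\item[(F1)] If $\psi$ is odd and $L$-Lipschitz on the unit sphere of $\R^d$, and $u$ is uniform on that sphere, then $\Pr(|\psi(u)|>Lt/\sqrt d)\le2e^{-ct^2}$ \cite[Theorem 5.1.4]{vershynin}.
\item[(F2)] If $Z\sim\cN(0,I_d)$ and $\chi\ge1$, then $\Pr(\|Z\|^2>5\chi d)\le e^{-\chi}$. Also $\Pr(\|Z\|^2/d\notin[7/8,4])\le2e^{-cd}$ \cite[Lemma 1]{lm}.
\item[(F3)] A nonnegative martingale that starts at $1$ ever exceeds $e^\chi$ with probability at most $e^{-\chi}$ (Ville's inequality).
\end{itemize}

Until the end of Appendix~\ref{app:upper}, the hypotheses of Theorem~\ref{thm:upper} are in force. They give
\begin{equation}\label{eq:rel}
1\le\kappa\le\cT,\qquad K\le d,\qquad\gamma\le\Lambda\le4l,\qquad4K^2R\le\frac{16\,l}{3\rho\chi^2}\le\frac b2 .
\end{equation}
Every tangent vector at which the algorithm queries has norm at most $K^2R+R+\mu\le4K^2R$, so the assumptions apply to it. Since $C_0$ is large, $\chi$ exceeds any given absolute constant, and any fixed polynomial in $d,\cT,\chi,1/\delta$ is at most $e^{\chi/1000}$.

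The first lemma transfers stationarity from a pullback to the manifold.

\begin{lemma}\label{lem:transfer}
Suppose $\|s\|\le b/2$, $\|\nabla\hat f_x(s)\|\le\epsilon$ and $\nabla^2\hat f_x(s)\succeq-3\gamma I$. Then $p=\retr_x(s)$ satisfies \eqref{eq:out}.
\end{lemma}
\begin{proof}
The gradient bound follows from $\nabla\hat f_x(s)=T_{x,s}^*\grad f(p)$. Put $r=\gamma/(2\rho)\le b/2$ and $h=r\sigma_{\min}/\sigma_{\max}$. As $\epsilon=2\gamma r$, Taylor's theorem shows that on the closed ball of radius $r$ about $s$,
\[
\hat f_x\ge f(p)-\epsilon r-\tfrac32\gamma r^2-\tfrac16\rho r^3\ge f(p)-4\gamma r^2 .
\]
Let $v\in\T_p\M$ be a unit vector. The curve $t\mapsto\retr_p(tv)$, $0\le t\le h$, has speed at most $\sigma_{\max}$. The map $\retr_x$ is a local diffeomorphism at each point of norm at most $b$. Hence the curve lifts through $\retr_x$ to a curve that starts at $s$ and has speed at most $\sigma_{\max}/\sigma_{\min}$. The lift stays in the compact ball above, so it continues up to $t=h$. Thus $\hat f_p(hv)\ge f(p)-4\gamma r^2$, and the same holds for $-v$. Adding the Taylor expansions of $\hat f_p$ at $\pm hv$ gives
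\[
\inner{\nabla^2\hat f_p(0)v}v\ge-8\gamma r^2/h^2-\rho h/3\ge-9\gamma\sigma_{\max}^2/\sigma_{\min}^2 .
\]
The left side equals $\inner{\Hess f(p)v}v$ plus the inner product of $\grad f(p)$ with the initial acceleration of the curve. That inner product is at most $\tau\epsilon/\sigma_{\min}$.
\end{proof}

\section{Approximation Error of the Estimator}

\subsection{Reduction to Gaussian errors}

\begin{lemma}\label{lem:gauss}
Conditionally on the past, the law of $\Eval(p)$ is within total variation distance $7\chi e^{-\chi}$ of $\cN(f(p),\bar\nu^2)$. The call makes $\cO(\chi^2+\chi^4\nu^2/\bar\nu^2)$ queries, and one query if $\nu=0$.
\end{lemma}
\begin{proof}
The count and the case $\nu=0$ are immediate. Let $\nu>0$. The number in Line 7 lies in $[1-\sqrt e/2,\sqrt e/2]$, so it is a probability. By Definition~\ref{def:oracle} and the choice of $n$, the error $\xi$ of a reading has conditional mean zero and satisfies
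\[
\Pr(|\xi|>uh\mid\text{past})\le2e^{-4\chi u^2}\qquad(u\ge0).
\]
Put $a=(f(p)-Y_0)/h$. Except with probability $2e^{-\chi}$ we have $|a|\le1/2$; condition on such a $Y_0$.

Before clipping, $X_j$ equals $a+\xi/h$. Clipping changes its conditional mean by at most
\[
\E\big[(|\xi|/h-\tfrac12)_+\mid\text{past}\big]\le\int_{1/2}^\infty2e^{-4\chi u^2}\,du\le e^{-\chi}.
\]
Since $|X_j|\le1$, successive conditioning shows that the mean of $X_1\cdots X_j$, given $Z$ and everything before it, is within $je^{-\chi}$ of $a^j$. Moreover $|Z/(2w)|\le1/2$ and $\sum_{j>\chi}2^{-j}/j!\le e^{-\chi}$. So the conditional probability that the round accepts is within $2e^{-\chi}$ of $\frac12e^{aZ/(2w)}$.

Replace it by exactly $\frac12e^{aZ/(2w)}$ in each round. This changes the law of the output by at most $6\chi e^{-\chi}$. Now each round accepts with probability at least $1/3$, so all rounds reject with probability at most $e^{-\chi}$. An accepted $Z$ has density proportional to $e^{-z^2/2+az/(2w)}$ on $[-w,w]$. This law is within $2e^{-(w-1/4)^2/2}\le2e^{-\chi}$ of $\cN(a/(2w),1)$. Under the latter law, $Y_0+\bar\nu Z$ is Gaussian with mean $Y_0+ah=f(p)$ and variance $\bar\nu^2$. The errors add up to at most $7\chi e^{-\chi}$.
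\end{proof}

In the \emph{Gaussian model}, each call $\Eval(p)$ returns $f(p)$ plus an independent $\cN(0,\bar\nu^2)$ error. We work in this model until Appendix~\ref{app:final}.

\subsection{Gradient and Hessian estimates}

Fix $x$ and write $F=\hat f_x$.

\begin{lemma}\label{lem:est}
We have $g_x(s)=\nabla F(s)+\cE(s;U)+\zeta$, where $\cE$ is a deterministic function and $\zeta\sim\cN(0,\varsigma^2I)$ is independent of $U$ and of the past. For fixed $s,s'$ of norm at most $b-\mu$, with probability at least $1-e^{-\chi}$ over $U$,
\[
\|\cE(s;U)\|\le\rho R^2/2,\qquad\|\cE(s;U)-\cE(s';U)\|\le\rho R\|s-s'\| .
\]
\end{lemma}
\begin{proof}
The noise in each coordinate has variance $\bar\nu^2/(2\mu^2)=\varsigma^2$. By rotation invariance, the noise vector $\zeta$ is independent of $U$. The remaining error is $\cE(s;U)=\sum_i\psi_s(e_i)e_i$, where
\[
\psi_s(u)=\frac{F(s+\mu u)-F(s-\mu u)}{2\mu}-\inner{\nabla F(s)}u .
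\]
This function is odd in $u$. For $\|u\|\le1$, its gradient
\[
\nabla\psi_s(u)=\tfrac12\big(\nabla F(s+\mu u)+\nabla F(s-\mu u)\big)-\nabla F(s)
\]
has norm at most $\rho\mu^2/2$, and the derivative of this gradient in $s$ has norm at most $\rho\mu$. Thus $\psi_s$ is $(\rho\mu^2/2)$-Lipschitz and $\psi_s-\psi_{s'}$ is $\rho\mu\|s-s'\|$-Lipschitz. Apply (F1) with $t=\chi$ to both functions at each $e_i$. Except with probability $4de^{-c\chi^2}\le e^{-\chi}$, the two norms are at most $\chi\rho\mu^2/2$ and $\chi\rho\mu\|s-s'\|$. Finally, $\chi\mu=R$.
\end{proof}

Call an estimate \emph{regular} if
\begin{equation}\label{eq:regular}
\|\cE(s;U)\|\le\rho R^2/2\quad\text{and}\quad\|\zeta\|^2\le5\chi d\varsigma^2=5\chi K\rho^2R^4 .
\end{equation}
By Lemma~\ref{lem:est} and (F2), each estimate is regular with conditional probability at least $1-2e^{-\chi}$.

\begin{lemma}\label{lem:hess}
With probability at least $1-4de^{-\chi}$, the operator $S$ in Algorithm~\ref{alg} satisfies $\|S-\nabla^2F(z)\|\le\Lambda$ for all $\|z\|\le K^2R$.
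\end{lemma}
\begin{proof}
If $K^2\ge\kappa$, then $S=0$ and $\|\nabla^2F(z)\|\le l\le\Lambda$. Otherwise $d\le K^3$. Suppose that all $2d$ estimates are regular. By Taylor's theorem, the image of each $u_j$ is within $\rho R(1+\sqrt{5\chi K})\le3\sqrt{\chi K}\rho R$ of $\nabla^2F(0)u_j$. Bounding the operator norm by the Frobenius norm gives
\[
\|S-\nabla^2F(0)\|\le3\sqrt{\chi dK}\,\rho R\le\Lambda\chi^{-3/2}.
\]
Passing from $0$ to $z$ adds at most $\rho K^2R=\Lambda/(3\chi^2)$.
\end{proof}

\section{Proofs of Non-asymptotic Convergence Analysis}\label{app:upper}

Consider one call $\mathbf{Step}(x,z,S)$, conditionally on the past. Write
\[
g=\nabla F(z),\qquad H=\nabla^2F(z),\qquad A=H+\gamma I,\qquad q(y)=\inner gy+\tfrac12\inner y{Hy}.
\]
In Lemmas \ref{lem:dec}--\ref{lem:escape} we assume $\|z\|\le K^2R$ and $\|S-H\|\le\Lambda$. With \eqref{eq:rel}, this gives
\begin{equation}\label{eq:P}
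P\succeq\Lambda I\succeq\gamma I,\qquad A\preceq2P,\qquad\|P\|\le l+2\Lambda\le9l .
\end{equation}
We may regard the independent pairs $(U_k,\zeta_k)$, $0\le k<N$, as drawn in advance. The iteration reads
\begin{equation}\label{eq:rec}
P\big[y_{k+1}-2y_k+y_{k-1}+\theta(y_{k+1}-y_{k-1})\big]=-v_k=-(g+Ay_k+r_k+\zeta_k),
\end{equation}
where $r_k=\nabla F(z+y_k)-g-Hy_k+\cE(z+y_k;U_k)$. Iteration $k$ is executed only if $\|y_k\|\le R$. So $\|r_k\|\le\rho R^2$ whenever its estimate is regular.

\subsection{Tangent space step: function value decrease}

\begin{lemma}\label{lem:dec}
Except with probability $(2N+2)e^{-\chi}$, if the call returns $(z^+,\textsc{move})$, then $F(z^+)\le F(z)-\gamma R^2/5$.
\end{lemma}
\begin{proof}
Write $\|y\|_P^2=\inner y{Py}$ and $p_k=y_{k+1}-y_{k-1}$. Define the energy
\[
E_k=\tfrac12\|y_k-y_{k-1}\|_P^2+\tfrac12\inner{y_k}{Ay_{k-1}}+\tfrac12\inner g{y_k+y_{k-1}},
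\]
so that $E_0=0$. The inner product of \eqref{eq:rec} with $p_k/2$ gives
\[
E_{k+1}-E_k=-\tfrac\theta2\|p_k\|_P^2-\tfrac12\inner{r_k+\zeta_k}{p_k}.
\]
We have $p_k=p_k^0-P^{-1}\zeta_k/(1+\theta)$, where $p_k^0$ is determined by $U_k$ and the earlier pairs. Since $P\succeq\Lambda I$ and $\theta\le1$,
\begin{align*}
-\tfrac12\inner{r_k}{p_k}&\le\tfrac\theta4\|p_k\|_P^2+\|r_k\|^2/(4\theta\Lambda),\\
-\tfrac\theta4\|p_k\|_P^2&\le-\tfrac{\theta\Lambda}8\|p_k^0\|^2+\|\zeta_k\|^2/(4\Lambda),\\
-\tfrac12\inner{\zeta_k}{p_k}&\le-\tfrac12\inner{\zeta_k}{p_k^0}+\|\zeta_k\|^2/(2\Lambda).
\end{align*}
Using $\theta\Lambda=\gamma K$, we obtain
\[
E_{k+1}-E_k\le J_k+\frac{\|r_k\|^2}{4\gamma K}+\frac{\|\zeta_k\|^2}{\gamma K^2},\qquad
J_k=-\tfrac12\inner{\zeta_k}{p_k^0}-\tfrac{\gamma K}8\|p_k^0\|^2 .
\]
Set $J_k=0$ once the loop has ended. The conditional mean of $\exp(\gamma KJ_k/\varsigma^2)$ is $1$. By (F3), except with probability $e^{-\chi}$, all partial sums of the $J_k$ are at most $\chi\varsigma^2/(\gamma K)\le\chi\rho^2R^4/\gamma$. If also all estimates are regular, then throughout the loop
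\begin{equation}\label{eq:energy}
E_k\le\Big(\chi+\frac\chi4+5\chi^2\Big)\frac{\rho^2R^4}\gamma\le\frac{7\gamma R^2}{9\chi^2}\le\frac{\gamma R^2}{12}.
\end{equation}

Now let $k$ be the first index with $\|y_k\|>R$. Put $\bar y=(y_k+y_{k-1})/2$ and $v=y_k-y_{k-1}$. By \eqref{eq:P},
\[
E_k=q(\bar y)+\tfrac\gamma2\|\bar y\|^2+\tfrac12\inner v{(P-A/4)v}
\ge q(\bar y)+\gamma\big(\tfrac12\|\bar y\|^2+\tfrac14\|v\|^2\big).
\]
By Cauchy--Schwarz, the last bracket is at least $\frac13(\|\bar y\|+\|v\|/2)^2$, and hence at least $\frac13\max\{R,\|\bar y\|\}^2$. So \eqref{eq:energy} yields $q(\bar y)\le-\frac\gamma4\max\{R,\|\bar y\|\}^2$. The subroutine takes $u=t\bar y$ with $t=R/\max\{R,\|\bar y\|\}\le1$, and
\[
\min\{q(u),q(-u)\}=-t|\inner g{\bar y}|+\tfrac{t^2}2\inner{\bar y}{H\bar y}\le t^2q(\bar y)\le-\gamma R^2/4 .
\]
The Taylor error at $z\pm u$ is at most $\rho R^3/6$. Except with probability $e^{-\chi}$, both final evaluations have error at most $\chi\bar\nu\le\sqrt2\rho R^3$. Therefore
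$F(z^+)\le F(z)-\gamma R^2/4+3\rho R^3\le F(z)-\gamma R^2/5$.
\end{proof}

\subsection{Tangent space step: small gradient}

\begin{lemma}\label{lem:grad}
Suppose $H\succeq-2\gamma I$. Except with probability $(2N+1)e^{-\chi}$, if the call returns $(z+y^*,\textsc{stop})$, then
\[
\|y^*\|\le2R,\qquad\|\nabla F(z+y^*)\|\le\epsilon,\qquad\nabla^2F(z+y^*)\succeq-3\gamma I .
\]
\end{lemma}
\begin{proof}
In this case $\|y_k\|\le R$ for $0\le k\le N$. Set $c_k=0$ outside $1\le k\le N-1$. As $N$ is even, $\sum c_k=1$. Write $y^*=\sum c_ky_k+u$ with $u=-P^{-1}\sum c_kv_k$. Summation by parts in \eqref{eq:rec} gives
\[
u=\sum_{k=0}^N\big[c_{k-1}-2c_k+c_{k+1}+\theta(c_{k-1}-c_{k+1})\big]y_k,
\qquad\|u\|\le\Big(\frac{16}{N^2}+\frac{8\theta}N\Big)R\le\frac R{K^2}.
\]
Hence $\|y^*\|\le2R$, and the Hessian bound follows from $2\rho R\le\gamma$. By \eqref{eq:rec} again,
\[
g+Ay^*=(A-P)u-\sum c_kr_k-\sum c_k\zeta_k .
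\]
We bound the three terms. Since $S\succeq-(2\gamma+\Lambda)I\succeq-3\Lambda I$,
\[
\|A-P\|\le\|H-S\|+\big\|S-|S|\big\|+(\Lambda-\gamma)\le8\Lambda ,
\]
so the first term has norm at most $8\gamma R$. If all estimates are regular, the second has norm at most $\rho R^2$. The third, formed from the vectors drawn in advance, is centered Gaussian with covariance at most $(2\varsigma^2/N)I$. By (F2), its norm is at most $\sqrt{10}\rho R^2$ except with probability $e^{-\chi}$. Thus
\[
\|\nabla F(z+y^*)\|\le\|g+Ay^*\|+\gamma\|y^*\|+\tfrac\rho2\|y^*\|^2\le10\gamma R+7\rho R^2\le\frac{11\epsilon}{3\chi^2}\le\epsilon .\qedhere
\]
\end{proof}

\subsection{Tangent space step: escaping saddle points}

\begin{lemma}\label{lem:escape}
If $\lambda_{\min}(H)<-2\gamma$, the call returns \textsc{stop} with probability at most $e^{-\chi/50}$.
\end{lemma}
\begin{proof}
\emph{An unstable direction.} Let $B=P^{-1/2}AP^{-1/2}$, and let $-\beta$ be its smallest eigenvalue. Its spectrum lies in $[-\beta,2]$. Let $v$ be a unit eigenvector of $H$ for $-\lambda=\lambda_{\min}(H)$. From $S\succeq-(\lambda+\Lambda)I$ we get $|S|\preceq S+2(\lambda+\Lambda)I$, and so $\inner v{Pv}\le\lambda+4\Lambda$. Hence
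\[
\beta\ge\frac{\lambda-\gamma}{\lambda+4\Lambda}\ge\frac\gamma{2\gamma+4\Lambda}\ge\frac{\theta^2}6 .
\]

\emph{The linear recursion.} For $a\in[-\beta,2]$, let $\omega_1,\omega_2$ be the roots of
\[
(1+\theta)X^2-(2-a)X+(1-\theta),
\qquad\text{and put}\quad
\varphi_k(a)=\frac1{1+\theta}\sum_{j=0}^{k-1}\omega_1^j\omega_2^{k-1-j}.
\]
For $a=-\beta$, the value of the quadratic at $X=1+t$ is $(1+\theta)t^2+2\theta t-\beta(1+t)$. This is negative at $t=\theta/15$. So the roots are real, and the larger one satisfies $\omega\ge1+\theta/15\ge e^{\theta/16}$. For any $a\in[-\beta,2]$, nonreal roots have modulus at most $1$, and real roots lie in $[0,\omega]$. Writing $\phi_k=\varphi_k(-\beta)$, we conclude that
\begin{equation}\label{eq:green}
\|\varphi_k(B)\|\le k\omega^k,\qquad\phi_1\ge1/2,\qquad\phi_{k+1}\ge\omega\phi_k .
\end{equation}

\emph{Two runs.} Choose a unit vector $e$ such that $P^{-1/2}e$ is an eigenvector of $B$ for $-\beta$. Consider a second run $(y_k')$ in which the coordinate $t=\inner{\zeta_0}e$ is replaced by an independent copy $t'$. All other random variables are shared. By Jensen's inequality, applied conditionally on the shared variables,
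\begin{equation}\label{eq:jensen}
\Pr(\textsc{stop})^2\le\Pr(\text{both runs return }\textsc{stop}).
\end{equation}
The pair $(y_k,y_k')$ is independent of $U_k$. By Lemma~\ref{lem:est} and Assumption~\ref{a2}, except with probability $Ne^{-\chi}$,
\begin{equation}\label{eq:lip}
\|r_k-r_k'\|\le2\rho R\|y_k-y_k'\|
\end{equation}
at every iteration executed by both runs.

Suppose that \eqref{eq:lip} holds and both runs return \textsc{stop}. Put $w_k=P^{1/2}(y_k-y_k')$ and $h=-(t-t')P^{-1/2}e$. Since $r_0=r_0'$, solving the difference of the two recursions \eqref{eq:rec} gives
\[
w_k=\phi_kh-\sum_{j=1}^{k-1}\varphi_{k-j}(B)P^{-1/2}(r_j-r_j').
\]
We claim that $\|w_k-\phi_kh\|\le\frac12\phi_k\|h\|$ for $1\le k\le N$. If this holds for all smaller indices, then \eqref{eq:green} and \eqref{eq:lip} give
\[
\|w_k-\phi_kh\|\le\sum_{j=1}^{k-1}(k-j)\omega^{k-j}\,\frac{2\rho R}\Lambda\cdot\frac32\phi_j\|h\|
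\le\frac{3N^2\rho R}{2\Lambda}\phi_k\|h\|=\frac12\phi_k\|h\| .
\]
This proves the claim, so $\|w_N\|\ge\frac14\omega^{N-1}\|h\|$. On the other hand, $\|w_N\|\le2R\|P\|^{1/2}$ and $\|h\|\ge|t-t'|\,\|P\|^{-1/2}$. Using $\|P\|\le9l$ and $\varsigma\ge\rho R^2/\sqrt d$, we get
\[
\frac{|t-t'|}\varsigma\le\frac{72\,lR}{\varsigma\,\omega^{N-1}}\le216\,\chi^2\kappa\sqrt d\,e^{-(\chi-1)/16}\le e^{-\chi/20}.
\]
As $(t-t')/\varsigma\sim\cN(0,2)$, this has probability at most $e^{-\chi/20}$. By \eqref{eq:jensen},
$\Pr(\textsc{stop})\le(e^{-\chi/20}+Ne^{-\chi})^{1/2}\le e^{-\chi/50}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:final}

\begin{proof}
\emph{Number of queries.} The calls of $\mathbf{Step}$ use at most $NT_{\max}$ gradient estimates and $2T_{\max}$ further evaluations. By \eqref{eq:rel}, $T_{\max}\ge4\kappa\ge K^2$, so at most $2T_{\max}/K^2$ operators $S$ are formed. Each uses either no estimate or $2d\le2K^3$ estimates. Thus $\Eval$ is called
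\[
\cO(dNT_{\max})=\cO(\chi^5\cT dK)
\]
times on every run. By \eqref{eq:par2}, $\bar\nu^2=2K\epsilon^3/(3^6\chi^{14}\rho d)$. Lemma~\ref{lem:gauss} now bounds the number of queries by
\[
\cO\big(\chi^7\cT dK+\chi^{23}\cT\rho d^2\nu^2\epsilon^{-3}\big),
\]
and by $\cO(\chi^5\cT dK)$ if $\nu=0$. Since $K\le2\min\{\sqrt\kappa,d^{1/3}\}$, these are the stated bounds.

\emph{Correctness in the Gaussian model.} A \textsc{move} changes $z$ by at most $R$, so every call has $\|z\|\le K^2R$. By a union bound, except with probability $T_{\max}e^{-\chi/60}\le\delta/2$, none of the exceptional events of Lemmas \ref{lem:hess} and \ref{lem:dec}--\ref{lem:escape} occurs. Then each \textsc{move} lowers $f(\retr_x(z))$ by at least $\gamma R^2/5$, and changing the tangent space leaves this value unchanged. So there are at most $5\Delta/(\gamma R^2)=45\chi^4\cT<T_{\max}$ moves, and the algorithm ends with a \textsc{stop}. By Lemma~\ref{lem:escape}, $H\succeq-2\gamma I$ in that last call. Lemma~\ref{lem:grad} and \eqref{eq:rel} then give the hypotheses of Lemma~\ref{lem:transfer}, which yields \eqref{eq:out}.

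\emph{The actual oracle.} Algorithm~\ref{alg} sees the oracle only through $\Eval$. Apply Lemma~\ref{lem:gauss} to the calls one after another. The law of the run differs from its law in the Gaussian model by at most $\cO(\chi^6\cT dKe^{-\chi})\le\delta/2$ in total variation.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

The hard function hides about $\cT$ random vectors, called \emph{keys}, which must be learned one after another. There may be far more keys than dimensions. We therefore arrange them in a binary tree. Completing a subtree switches off its keys and frees their coordinates for the next subtree.

\subsection{The hard function}

Take a complete binary tree with $2^L$ leaves, where $L\ge1$ and $d\ge8L$. A node $\alpha$ has height $k(\alpha)$, with leaves at height $0$. An internal node $\alpha$ has left child $\alpha0$ and right child $\alpha1$. The root is $o$.

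Split the coordinates of $\R^d$ into $2L+1$ blocks. One block belongs to the root. At each height $k<L$, all left children share one block and all right children share another. The two blocks of height $0$ have dimension $m=\lfloor d/4\rfloor$. The other coordinates are divided as evenly as possible, so every block has dimension at least $d/(8L)$. Let $m_\alpha$ be the dimension of the block of $\alpha$, and let $x_{[\alpha]}$ be the part of $x$ in that block.

Draw independent keys $v_\alpha\sim\cN(0,I/m_\alpha)$. Call them \emph{admissible} if $7/8\le\|v_\alpha\|^2\le4$ for all $\alpha$. Put
\[
A_k=(3/2)^k,\qquad\pi(u)=\frac u{\sqrt{1+\|u\|^2}},\qquad
t_\alpha(x)=\big\langle v_\alpha,\pi(x_{[\alpha]}/A_{k(\alpha)})\big\rangle .
\]
For admissible keys, $|t_\alpha(x)|<2$. For $j=1,2,3$, fix a smooth nondecreasing $\Gamma_j:\R\to[0,1]$ that equals $0$ for $t\le(2j-1)/24$ and equals $1$ for $t\ge2j/24$. Let $D_k=28\cdot2^k-24A_k$, so that $D_0=4$ and $D_k=2D_{k-1}+8A_k$.

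We define functions $G_\alpha$ of the free real variables $t_\beta$, where $\beta$ runs over the subtree of $\alpha$. For a leaf, $G_\alpha=-(2+t_\alpha)$. For a node of height $k\ge1$,
\begin{align*}
I_\alpha&=G_{\alpha0}+\Gamma_3(t_{\alpha0})\,G_{\alpha1}-A_k(2+t_\alpha)\,\Gamma_3(t_{\alpha0})\Gamma_3(t_{\alpha1}),\\
G_\alpha&=\big(1-\Gamma_2(t_\alpha)\big)I_\alpha-(2D_{k-1}+4A_k)\,\Gamma_2(t_\alpha)-A_k(2+t_\alpha)\,\Gamma_1(t_\alpha).
\end{align*}
The hard function is
\[
\Phi(x)=G_o(t(x))+\sum_{\text{blocks}}\frac{\|x_{\text{block}}\|^2}{2A_{k(\text{block})}} .
\]

\begin{lemma}\label{lem:tree}
Let all variables lie in $(-2,2)$.
\begin{enumerate}
\item[(a)] $-D_{k(\alpha)}\le G_\alpha\le0$, and $G_\alpha$ is nonincreasing in each variable.
\item[(b)] If $t_\alpha<1/4$, some $\beta$ in the subtree of $\alpha$ has $t_\beta<1/4$ and $\partial G_\alpha/\partial t_\beta\le-A_{k(\beta)}$.
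\item[(c)] Let $\alpha$ have height $k\ge1$. Near any point, $G_\alpha=WG_{\alpha'}+V$ for one child $\alpha'$, where $W$ and $V$ depend only on $t_\alpha,t_{\alpha0},t_{\alpha1}$. Here $0\le W\le1$, and the derivatives up to order three of $W$ and of $V$ are bounded by $C$ and by $C2^k$, respectively.
\item[(d)] Near any point, $G_o$ depends on at most one variable from each block.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) hold for leaves, and we use induction on the height.

(a) Each of the three terms of $I_\alpha$ is nonpositive and nonincreasing, and $I_\alpha\ge-D'$ with $D'=2D_{k-1}+4A_k$. We have
\[
G_\alpha=(1-\Gamma_2(t_\alpha))(I_\alpha+D')-D'-A_k(2+t_\alpha)\Gamma_1(t_\alpha).
\]
The first term is a product of two nonnegative nonincreasing functions, and it is at most $D'$. The last term is nonincreasing and lies in $[-4A_k,0]$.

(b) If $t_\alpha\ge1/12$, take $\beta=\alpha$: the last term above has derivative at most $-A_k$. Otherwise $\Gamma_2$ vanishes near $t_\alpha$. If $t_{\alpha0}<1/4$, apply the induction hypothesis to $\alpha0$. If $t_{\alpha0}\ge1/4>t_{\alpha1}$, then $\Gamma_3(t_{\alpha0})=1$, and we apply it to $\alpha1$. If both are at least $1/4$, take $\beta=\alpha$ and use the third term of $I_\alpha$. In each case the remaining terms have nonpositive derivatives.

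(c) If $t_{\alpha0}<3/16$, then $\Gamma_3$ vanishes near $t_{\alpha0}$. Take $\alpha'=\alpha0$ and $W=1-\Gamma_2(t_\alpha)$. If $t_{\alpha0}\ge3/16$, then $\Gamma_1=\Gamma_2=1$ near $t_{\alpha0}$. So $G_{\alpha0}$ is locally an affine function of $t_{\alpha0}$ alone, with coefficients $\cO(2^k)$. Take $\alpha'=\alpha1$ and $W=(1-\Gamma_2(t_\alpha))\Gamma_3(t_{\alpha0})$. The bounds follow from $A_k\le2^k$ and $D_k\le28\cdot2^k$.

(d) Iterating (c), we see that $G_o$ depends locally only on $t_o$ and on one pair of siblings at each smaller height. Siblings lie in different blocks.
\end{proof}

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_1\ge1$ such that, for admissible keys, $\Phi$ has $C_1$-Lipschitz gradient and Hessian, $\Phi(0)-\inf\Phi\le28\cdot2^L$, and
\[
t_o(x)<1/4\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge1/12 .
\]
\end{lemma}
\begin{proof}
The bound on the gap follows from Lemma~\ref{lem:tree}(a).

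\emph{Smoothness.} Let $M_i(k)$ be the supremum of the absolute $i$-th derivative of $x\mapsto G_\alpha(t(x))$ along unit-speed lines, over nodes of height $k$. The first three derivatives of $\pi$ are bounded by an absolute constant. Hence the $i$-th derivative of $t_\beta(x)$ is at most $CA_{k(\beta)}^{-i}$ for $i\le3$. So $M_i(0)\le C$, and Lemma~\ref{lem:tree}(c) with the product rule gives
\[
M_i(k)\le M_i(k-1)+C\sum_{j=0}^{i-1}A_k^{j-i}M_j(k-1)+C2^kA_k^{-i}\qquad(i=1,2,3).
\]
We have $M_0(k)\le28\cdot2^k$. It follows that $M_1(k)\le C(4/3)^k$. Then $M_2(k)\le M_2(k-1)+C(8/9)^k$, so $M_2(k)\le C$. Finally $M_3(k)\le M_3(k-1)+C(2/3)^k$, so $M_3(k)\le C$. By polarization, the second and third derivatives of $G_o(t(x))$ are bounded in operator norm. The quadratic part of $\Phi$ has Hessian between $0$ and $I$.

\emph{Gradient.} Take the node $\beta$ given by Lemma~\ref{lem:tree}(b) for the root. Write $v=v_\beta$, $u=x_{[\beta]}/A_{k(\beta)}$, $\pi=\pi(u)$, $t=\inner v\pi<1/4$ and $p=\|\pi\|^2<1$. By Lemma~\ref{lem:tree}(d), the part of $-\nabla\Phi(x)$ in the block of $\beta$ is
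\[
\lambda\,\mathrm D\pi(u)v-u=(1-p)^{-1/2}\big[\lambda(1-p)(v-t\pi)-\pi\big]\qquad\text{for some }\lambda\ge1 .
\]
The inner product of the bracket with $v-\pi$ is
\[
\lambda(1-p)X+p-t,\qquad\text{where }X=\|v\|^2-t^2-t(1-p).
\]
If $0\le t<1/4$, then $X\ge1/2$, and the inner product is at least $(1-p)/2+p-1/4\ge1/4$. If $t<0$, then $t^2\le p\|v\|^2$ gives $X\ge\frac78(1-p)$, and the inner product is at least $\frac78(1-p)^2+p\ge1/4$. Since $\|v-\pi\|\le3$, we get $\|\nabla\Phi(x)\|\ge1/12$.
\end{proof}

Order the nodes recursively: first the left subtree, then the right subtree, then the node itself. The root comes last.

\begin{lemma}\label{lem:order}
For each leaf $\ell$ there are functions $V_\ell$ and $W_\ell\in[0,1]$ of the variables preceding $\ell$ with the following property. If $t_\beta\le1/24$ for $\beta=\ell$ and for all later $\beta$, then $G_o=V_\ell-W_\ell\,t_\ell$.
\end{lemma}
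\begin{proof}
The function $G_\ell$ has this form. We move up through the ancestors $\alpha$ of $\ell$. Each comes after $\ell$, so $G_\alpha=I_\alpha$. If $\ell$ lies in the subtree of $\alpha0$, then $\Gamma_3(t_{\alpha0})=0$ and $G_\alpha=G_{\alpha0}$. If $\ell$ lies in the subtree of $\alpha1$, then $\Gamma_3(t_{\alpha1})=0$ and $G_\alpha=G_{\alpha0}+\Gamma_3(t_{\alpha0})G_{\alpha1}$. In this case the whole subtree of $\alpha0$ precedes $\ell$. Both operations preserve the form.
\end{proof}

\subsection{The cost of learning one key}

\begin{lemma}\label{lem:key}
Let $v\sim\cN(0,I_m/m)$, $\tilde\nu\ge0$ and $c_0=96^{-2}$. An algorithm makes at most $c_0(m+m^2\tilde\nu^2)$ adaptive measurements $\inner av+\xi$, with $\|a\|\le1$ and independent errors $\xi\sim\cN(0,\tilde\nu^2)$. It then chooses a vector $u$ with $\|u\|\le1$. Then $\Pr(\inner uv>1/24)\le2e^{-c_0m/2}$.
\end{lemma}
\begin{proof}
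Given the algorithm's random draws and the measurements, $v$ has a Gaussian law $\cN(\hat v,\Sigma)$ with $\Sigma\preceq I/m$. One measurement lowers $\tr\Sigma$ by
\[
\frac{\|\Sigma a\|^2}{\tilde\nu^2+\inner a{\Sigma a}}\le\frac1m\cdot\frac{\inner a{\Sigma a}}{\tilde\nu^2+\inner a{\Sigma a}}\le\frac1{m+m^2\tilde\nu^2},
\]
or by $0$ if the denominator vanishes. So at the end $\tr(I-m\Sigma)\le c_0m$, and hence $\det(2I-m\Sigma)\le e^{c_0m}$. A Gaussian integral gives
\begin{align*}
\E\big[e^{m\|v\|^2/4}\mid\text{data}\big]
&=\det\big(I-\tfrac m2\Sigma\big)^{-1/2}\exp\Big(\tfrac m4\big\langle\hat v,(I-\tfrac m2\Sigma)^{-1}\hat v\big\rangle\Big)\\
&\ge2^{m/2}e^{-c_0m/2}e^{m\|\hat v\|^2/4}.
\end{align*}
The mean of the left side is $2^{m/2}$. Thus $\E e^{m\|\hat v\|^2/4}\le e^{c_0m/2}$, and Markov's inequality gives $\Pr(\|\hat v\|>1/48)\le e^{-c_0m/2}$. Given the data, $\inner u{v-\hat v}$ is centered Gaussian with variance at most $1/m$. It exceeds $1/48$ with probability at most $e^{-2c_0m}$.
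\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
\emph{Scaling.} Put $r=\sqrt{24C_1\epsilon/\rho}$ and $\eta=24\epsilon r$. Let $L$ be the largest integer with $28\eta2^L\le\Delta$, and set $f(x)=\eta\Phi(x/r)$. Suppose the keys are admissible. By Lemma~\ref{lem:hard}, the gap of $f$ is at most $\Delta$, its Hessian is $\rho$-Lipschitz, and its gradient has Lipschitz constant $\rho r\le l$. Moreover $\|\nabla f(x)\|\ge2\epsilon$ whenever $t_o(x/r)<1/4$.

A query to $f$ is equivalent to a query to $\Phi$ with Gaussian error of standard deviation $\tilde\nu=\nu/\eta$. We work with $\Phi$ from now on. Let $n=\lfloor c_0(m+m^2\tilde\nu^2)\rfloor$. For $C$ large, the hypotheses give $L\ge1$, $d\ge8L$, $n\ge1$ and
\[
c'Q\le2^Ln\le Q
\]
with an absolute constant $c'>0$. It therefore suffices to treat algorithms with fewer than $2^Ln$ queries. We count the output as one more query.

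\emph{An auxiliary experiment.} Divide time into $2^L$ windows of $n$ queries, one for each leaf, from left to right. In the window of $\ell$, answer a query as for $\Phi$, but with $G_o$ replaced by $V_\ell-W_\ell t_\ell$. Call a query $x$ in this window \emph{early} if $t_\beta(x)>1/24$ for $\beta=\ell$ or for some later $\beta$. We use the unconditioned Gaussian keys here; Lemma~\ref{lem:order} does not need admissibility.

Answers before the window of $\ell$ involve only keys that precede $\ell$. Condition on those keys and those answers. Then $v_\ell$ and the later keys still have their original independent laws. After known terms are subtracted, an answer in the window is a noisy linear measurement of $v_\ell$ along $-W_\ell\,\pi(x_{[\ell]})$, a vector of norm at most $1$. By Lemma~\ref{lem:key}, a given query in the window has $t_\ell(x)>1/24$ with probability at most $2e^{-c_0m/2}$. A later key $v_\beta$ is independent of the query, so $\Pr(t_\beta(x)>1/24)\le e^{-m_\beta/1152}$.

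There are at most $Q$ queries and $2Q$ nodes, and all blocks have dimension at least $d/(8L)$, where $L\le\log_2Q$. So an early query occurs with probability at most $4Q^2e^{-c''d/\log Q}$, for an absolute constant $c''>0$. As $d\ge C\log^2Q$, this is at most $1/10$. By (F2) and a similar union bound, the keys are admissible with probability at least $9/10$.

\emph{Conclusion.} Run the real and the auxiliary experiment with the same keys, errors and random draws. If the auxiliary run has no early query, then by Lemma~\ref{lem:order} and induction the two runs coincide. The output then has $t_o\le1/24$, because the root follows every leaf. For admissible keys, such an output has $\|\nabla f\|\ge2\epsilon$. Hence the probability that the keys are admissible and the algorithm succeeds is at most $1/10$. It follows that for some admissible choice of keys the success probability is at most $1/9<1/4$.
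\end{proof}

\end{document}
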